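# Redundancy Thresholds for Smooth Exact Penalty Models with Localized Orbitals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty model PenC of Xiao, Liu and Yuan avoids orthonormalization, but its cost in electronic structure calculations is still cubic in the system size. Confining each orbital to a region of radius $R$ makes the cost linear, and it also creates poor local minimizers. Kim, Mauri and Galli proposed in 1995 to remove these by using $r>1$ orbitals per occupied state. We show how large $r$ has to be.

Consider a gapped finite-range Hamiltonian in dimension $d$, and PenC with its ball constraint in Lagrangian form. If $r>2^d+\kappa$, every second-order stationary point has error $O(e^{-cR})$ per unit volume. Here $\kappa$ is the mean depth of the occupied levels relative to the gap. The threshold does not depend on the system size, the basis size or $R$. It is sharp as $\kappa\to0$, and for cubic regions with $d\ge2$ it is always sharp within a factor of two. A corresponding theorem holds for the Kim–Mauri–Galli functional itself, under a bound on the occupations that cannot be dropped.

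If orbitals share their regions in blocks, any $r>1$ suffices, and every second-order stationary point is a global minimizer of the localized model. We also give a parallel method of linear cost that reaches the localization error from every initial point.

**Keywords** orthogonality constraint, exact penalty, localized orbitals, spurious local minimizer, linear scaling

**Mathematics Subject Classification** 65F15, 65K05, 90C06, 90C26

## 1 Introduction

Ground state calculations lead to problems of the form

$$\min_{X\in\mathbb R^{n\times p}} f(X)\quad\text{s.t.}\quad X^\top X=I_p. \tag{1.1}$$

The columns of $X$ are called orbitals. The model PenC [21] replaces (1.1) by the minimization, over a compact convex set, of the merit function from [5],

$$h(X)=f(X)-\tfrac12\langle \nabla f(X)^\top X,\,X^\top X-I_p\rangle+\tfrac\beta4\|X^\top X-I_p\|_F^2. \tag{1.2}$$

Evaluating $h$ takes $O(np^2)$ operations, and both $n$ and $p$ grow linearly with the system. The standard remedy is to prescribe a small support for each orbital. Our subject is the effect of this restriction on the stationary points. Except in Corollary 1 we take $f(X)=\frac12\operatorname{tr}(X^\top HX)$ with $H$ symmetric, as in one step of a self-consistent field iteration.

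Fix any norm $|\cdot|$ on $\mathbb R^d$. Divide the torus $\mathbb R^d/L\mathbb Z^d$ into $N=L^d$ cells $y+[0,1)^d$, indexed by lattice points $y$. Each cell contains the positions $\mathbf r_i$ of $m$ basis functions and the centers $\mathbf c_j$ of $q$ orbitals, so $n=mN$ and $p=qN$. The localized matrices form the subspace

$$\mathcal L_R=\{X: X_{ij}=0\ \text{ whenever }\operatorname{dist}(\mathbf r_i,\mathbf c_j)>R\}.$$

We always suppose that $L\ge10R$ and that balls of radius $10R$ embed in the torus.

Let $\mu$ be the chemical potential and put $A=H-\mu I$. Write $A=A_+-A_-$ for its decomposition into positive and negative parts. The projector onto the negative eigenspace, or occupied space, is $\Pi$. The coordinate projector onto cell $y$ is $\chi_y$.

**Assumption 1 (blanket assumption)** *There are positive constants $\ell,\gamma,\gamma_-,\Gamma,\nu,\kappa$ such that*

1. *$H_{ik}=0$ if $\operatorname{dist}(\mathbf r_i,\mathbf r_k)>\ell$;*
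2. *the spectrum of $A$ lies in $[-\Gamma,-\gamma_-]\cup[\gamma,\Gamma]$;*
3. *$\operatorname{tr}(\chi_y\Pi)\le\nu$ and $\operatorname{tr}(\chi_yA_-)\le\kappa\gamma\nu$ for every cell $y$.*

We call $r=q/\nu$ the *redundancy*. Periodicity is not assumed. For a periodic $H$, one can take $\nu$ to be the number of occupied bands and $\kappa\gamma$ to be the mean distance of the occupied eigenvalues from $\mu$.

For $\tau\ge0$, set $\beta=2(\mu+\tau)$, which is positive after a common shift of $H$ and $\mu$. With $P=XX^\top$ and $B=\tau I-A$, expanding (1.2) gives

$$\psi_\tau(X):=2h(X)+2\tau\|X\|_F^2-\tfrac{\beta p}2=F(P),\qquad F(P)=2\operatorname{tr}(AP)+\operatorname{tr}(BP^2). \tag{1.3}$$

The localized penalty model is

$$\min_{X\in\mathcal L_R}\ \psi_\tau(X). \tag{1.4}$$

**Example 1 (PenC with a ball)** Let $\tau>\Gamma$. Then $\tau$ is the multiplier of the constraint $\|X\|_F^2\le K^2$ used in [21], with the radius now fixed by $\mu$. Without localization, and for $p\ge\operatorname{rank}\Pi$, the minimizers span exactly the occupied space. As with the trace penalty [20], their columns are not orthonormal.

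**Example 2 (Orbital minimization)** For $\tau=0$ we obtain $\psi_0(X)=\operatorname{tr}\big((2I-X^\top X)X^\top AX\big)$. This is the functional of Kim, Mauri and Galli (KMG) [10]. Thus KMG is the exact penalty (1.2) with extra columns and with $\beta$ equal to twice the chemical potential.

### 1.1 Existing methods

Localized orbital minimization goes back to Mauri, Galli and Car [14] and Ordejón et al. [16], who used $r=1$. Its tendency to stop at unphysical states became known as the multiple-minima problem.

Kim, Mauri and Galli [10] asserted that a limited number of extra orbitals removes the problem, whatever the basis size. Their evidence was a chain model and experiments with $r=3/2$. Goedecker's review [7] states instead that the problem is not completely removed until there are as many orbitals as basis functions. Other remedies [6, 18, 19] are supported by numerical evidence, and Lu and Thicke [13] still describe the problem as a challenge.

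The available landscape theorems for these functionals concern extended orbitals. Lu and Thicke [13] proved that the unlocalized functional of [14] has no spurious local minimizers. Theorem 2 of [21] shows that second-order stationary points of PenC are second-order stationary for (1.1). Both proofs use perturbations that leave $\mathcal L_R$. The same holds for the theory of overparameterized factorizations $P=XX^\top$ [3, 8, 9, 22]. With prescribed supports, matrix factorization is NP-hard in general [12].

Linear cost can also be reached by polynomial expansion of $\Pi$ [2], or by divide and conquer when the subsystems are gapped too [4]. Those results do not concern the stationary points of (1.4). We know of no earlier guarantee that all local minimizers are accurate at bounded redundancy.

### 1.2 Contributions

- **Sufficient redundancy.** For $\tau>\Gamma$ and $r>2^d+\kappa$, every second-order stationary point of (1.4) is exponentially accurate (Theorem 1).
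- **The KMG functional.** An analogous bound holds for $\tau=0$ on an explicit compact convex set of orbitals (Theorem 2), also for a weakly nonlinear Kohn–Sham energy (Corollary 1). Without such a restriction, no redundancy excludes poor second-order stationary points (Proposition 2).
- **Necessary redundancy.** Local minimizers with error bounded away from zero, uniformly in $R$, occur for every rational $1\le r<2^d$ (Theorem 3). For cubes in $d\ge2$ they also occur for every integer $2\le r<1+\kappa$ (Theorem 4). In three dimensions, the worst-case threshold for narrow bands is therefore eight orbitals per occupied state.
- **Shared regions.** If each region carries as many orbitals as it has local eigenvalues up to slightly above $\mu$, all second-order stationary points are global minimizers (Theorem 5). This needs no gap. With a gap, any $r>1$ gives exponential accuracy (Corollary 2).
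- **An algorithm.** A parallel method reaches error $\epsilon$ per cell from any start, in a number of iterations independent of $N$ (Theorem 6).

Three ideas are borrowed. Testing the Hessian along a null or nearly null combination of columns comes from [3, 8, 9]. Decay estimates by polynomial approximation are standard [2]. Counting eigenvalues of a concentration operator through two traces goes back to Landau [11].

### 1.3 Organization

Section 2 collects optimality conditions and locality estimates. Section 3 proves the upper and lower bounds on the redundancy. Shared regions are treated in Section 4 and the algorithm in Section 5. Section 6 states what remains open.

### 1.4 Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\Pi^\perp=I-\Pi$. The coordinate projector onto the basis functions in a set $Q$ is $\chi_Q$, and $A[Q]$ is the corresponding principal submatrix. The unit ball of $|\cdot|$ has volume $\omega$, and a cell has diameter $\delta_0$.

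The positive constants $C,c,R_0$ may change from line to line. They may depend on $d,m,q,\tau$, the norm, the constants of Assumption 1 and the other fixed parameters of a statement. They never depend on $L$, $R$, $X$ or the particular $H$.

## 2 Preliminaries

### 2.1 Optimality conditions

Put $G=\nabla F(P)=2A+BP+PB$. For a direction $D$, let $\dot P=DX^\top+XD^\top$. The coefficient of $t$ in $\psi_\tau(X+tD)$ is $2\langle GX,D\rangle$, and that of $t^2$ is

$$\mathcal Q_X(D)=\langle G,DD^\top\rangle+\operatorname{tr}(B\dot P^2). \tag{2.1}$$

**Definition 1** *A point $X\in\mathcal L_R$ is second-order stationary if $\langle GX,D\rangle=0$ and $\mathcal Q_X(D)\ge0$ for all $D\in\mathcal L_R$.*

Every local minimizer has this property. Taking $D=X$ shows that $\langle G,P\rangle=0$ at such a point.

Let $P_*$ equal $A_-(\tau I+A_-)^{-1}$ on the occupied space and zero on its complement. For $\tau=0$ this is $\Pi$. Write $\Delta=P-P_*$. Since $BP_*=A_-$, we have $G=2A_++B\Delta+\Delta B$, and hence

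$$F(P)-F(P_*)=2\operatorname{tr}(A_+P)+\operatorname{tr}(B\Delta^2), \tag{2.2}$$

$$\langle G,\Delta\rangle=2\operatorname{tr}(A_+P)+2\operatorname{tr}(B\Delta^2). \tag{2.3}$$

We measure the error by

$$\mathcal E(X)=\|XX^\top-P_*\|_F^2+\|\Pi^\perp X\|_F^2 .$$

By (2.2), the error in the objective is at most $C\mathcal E(X)$. The error in the occupied projector is controlled as well. Indeed, $g(t)=\min\{1,(1+\tau/\gamma_-)t\}$ is Lipschitz and $g(P_*)=\Pi$, so $\|g(P)-\Pi\|_F^2\le C\mathcal E(X)$.

For $\tau>\Gamma$, identity (2.3) gives

$$\langle G,\Delta\rangle\ge2\gamma\|\Pi^\perp X\|_F^2+2(\tau-\Gamma)\|\Delta\|_F^2. \tag{2.4}$$

### 2.2 Locality of the occupied space

A matrix has *range $t$* if its $(i,k)$ entry vanishes whenever $\operatorname{dist}(\mathbf r_i,\mathbf r_k)>t$. Put $W=P_*^{1/2}$.

**Lemma 1** *Let $t\ge0$. If two sets $Q,Q'$ are at distance at least $t$, then $\|\chi_Q\Pi\chi_{Q'}\|_2\le Ce^{-ct}$. Moreover, there is a symmetric $U$ of range $t$ with $\|U-W\|_2\le Ce^{-ct}$. For every $X$, it satisfies*

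$$|\langle G,U^2-P_*\rangle|\le Ce^{-ct}\big(N+\mathcal E(X)\big). \tag{2.5}$$

*Proof* We use the Bernstein–Walsh theorem [17, Section 6.3]. A function holomorphic near a compact subset of $\mathbb C$ with connected complement can be approximated on that set by polynomials of degree $k$, with uniform error $Ce^{-ck}$.

Both $\Pi$ and $W$ are functions of $A$ that are holomorphic near $[-\Gamma,-\gamma_-]\cup[\gamma,\Gamma]$. A polynomial in $A$ of degree $k$ has range $k\ell$. This proves the first two claims. The last follows from $\|U^2-P_*\|_F\le C\sqrt Ne^{-ct}$ and $\|G\|_F\le C(\sqrt N+\|\Delta\|_F)$. ∎

**Lemma 2** *Let $R\ge1$, and let $Q$ be a ball of radius at most $3R$ or a coordinate cube of side at most $3R$. There is an orthogonal projector $S$ with*

$$\operatorname{rank}S\le\nu\operatorname{vol}(Q)+CR^{d-1}$$

*and the following property. If $Sz=0$ and the support of $z$ is at distance at least $t$ from the complement of $Q$, then $\|\Pi z\|\le Ce^{-ct}\|z\|$.*

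*Proof* Let $T=\Pi\chi_Q\Pi$, and let $S$ be its spectral projector for $[\frac12,1]$. The function $s+2s(1-s)$ is nonnegative on $[0,1]$ and at least one on $[\frac12,1]$. Therefore

$$\operatorname{rank}S\le\operatorname{tr}T+2\operatorname{tr}(T-T^2)=\operatorname{tr}(\chi_Q\Pi)+2\|(I-\chi_Q)\Pi\chi_Q\|_F^2.$$

The set $Q$ meets at most $\operatorname{vol}(Q)+CR^{d-1}$ cells, which bounds the first term. For each integer $k\ge0$, at most $CR^{d-1}$ basis functions in $Q$ are at a distance in $[k,k+1)$ from its complement. Applying Lemma 1 to each column and summing over $k$ bounds the second term by $CR^{d-1}$.

On the range of $\Pi-S$, the matrix $\Pi-T=\Pi(I-\chi_Q)\Pi$ has eigenvalues above $\frac12$. Thus $\Pi-S=M\Pi(I-\chi_Q)\Pi$ for some $M$ with $\|M\|_2\le2$. For $z$ as in the statement,

$$\|\Pi z\|=\|(\Pi-S)z\|\le2\|(I-\chi_Q)\Pi z\|\le Ce^{-ct}\|z\|.\qquad∎$$

### 2.3 Motivation

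Suppose an occupied state near $y$ is missing from the span of $X$. About $q\omega R^d$ orbitals are allowed to reach it. Their supports lie in the ball of radius $2R$ around $y$, which holds about $2^d\nu\omega R^d$ occupied states.

If $r<2^d$, all these orbitals may be in use elsewhere. If $r>2^d$, some combination of them has almost no occupied component and is available to fill the vacancy. This combination need not vanish, so using it has a cost. The term $\kappa$ in the threshold pays for that cost.

## 3 Model Analysis

### 3.1 Sufficient redundancy

Suppose $r>2^d$ and fix $0<r'<r-2^d$. Choose $\eta\in(0,1)$ with $r(1-\eta)^d-2^d>r'$. For each cell define

$$I_y=\{i:\operatorname{dist}(\mathbf r_i,y)\le\eta R\},\qquad J_y=\{j:\operatorname{dist}(\mathbf c_j,y)\le(1-\eta)R\}.$$

The matrices supported in $I_y\times J_y$ form a subspace $\mathcal D_y\subset\mathcal L_R$. The local negative curvature is

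$$\lambda_y(X)=\max\Big\{0,\ -\min_{D\in\mathcal D_y,\ \|D\|_F=1}\mathcal Q_X(D)\Big\}.$$

**Lemma 3** *Let $R\ge R_0$ and $X\in\mathcal L_R$. There are unit vectors $v_y\in\mathbb R^p$, supported in $J_y$, such that $\zeta_y=\Pi^\perp Xv_y$ satisfies*

$$\|\Pi Xv_y\|\le Ce^{-cR}\|\zeta_y\|,\qquad \sum_y\|\zeta_y\|^2\le\frac{\|\Pi^\perp X\|_F^2}{r'\nu}.$$

*Proof* Take $S$ from Lemma 2 for the ball of radius $2R$ around $y$. Let $V_y$ be the space of vectors $v$ supported in $J_y$ with $SXv=0$. For large $R$,

$$\dim V_y\ge q\omega(1-\eta)^dR^d-\nu\omega(2R)^d-CR^{d-1}\ge r'\nu\omega R^d.$$

For $v\in V_y$, the vector $Xv$ is supported within $(2-\eta)R$ of $y$. Lemma 2 gives $\|\Pi Xv\|\le Ce^{-cR}\|Xv\|$, which implies the first inequality for large $R$.

Let $x_j$ be the columns of $X$. The sum of $\|\Pi^\perp Xv\|^2$ over an orthonormal basis of $V_y$ is at most $\sum_{j\in J_y}\|\Pi^\perp x_j\|^2$. Hence some basis vector $v_y$ satisfies

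$$\|\zeta_y\|^2\le\frac1{r'\nu\omega R^d}\sum_{j\in J_y}\|\Pi^\perp x_j\|^2.$$

For large $R$, each $j$ belongs to at most $\omega R^d$ of the sets $J_y$. Summing over $y$ finishes the proof. ∎

**Proposition 1** *Let $\tau\ge0$ and $K_\tau=P_*(B+(\tau-\gamma)I)$. Suppose that $k\ge0$ and $\operatorname{tr}(\chi_yK_\tau)\le k\nu$ for all $y$. Then, for $R\ge R_0$ and every $X\in\mathcal L_R$,*

$$\langle G,\Delta\rangle\le\langle G,P\rangle+C\sum_y\lambda_y(X)+\frac k{r'}\|\Pi^\perp X\|_F^2+Ce^{-cR}\big(N+\mathcal E(X)\big). \tag{3.1}$$

*Proof* Take $U$ from Lemma 1 with range $\eta R/2\ge\delta_0$. For a basis function $i$ in cell $y$, put $u=Ue_i$ and $w=We_i$. Then $D=uv_y^\top$ belongs to $\mathcal D_y$ and $\|D\|_F\le C$. For this direction, Lemmas 1 and 3 give

$$\big\|\dot P-(w\zeta_y^\top+\zeta_yw^\top)\big\|_F\le Ce^{-cR}\|\zeta_y\|.$$

The vectors $w$ and $\zeta_y$ are orthogonal, and $B\preceq(\tau-\gamma)I$ on the range of $\Pi^\perp$. Consequently

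$$\operatorname{tr}\big(B(w\zeta_y^\top+\zeta_yw^\top)^2\big)=w^\top Bw\,\|\zeta_y\|^2+\zeta_y^\top B\zeta_y\,\|w\|^2\le(K_\tau)_{ii}\|\zeta_y\|^2.$$

The inequality $\mathcal Q_X(D)\ge-\lambda_y\|D\|_F^2$ now yields

$$-u^\top Gu\le C\lambda_y+\big((K_\tau)_{ii}+Ce^{-cR}\big)\|\zeta_y\|^2. \tag{3.2}$$

Sum first over the $i$ in cell $y$ and then over $y$. By Lemma 3,

$$-\langle G,U^2\rangle\le C\sum_y\lambda_y+\Big(\frac k{r'}+Ce^{-cR}\Big)\|\Pi^\perp X\|_F^2.$$

Finally, use (2.5) and $\langle G,\Delta\rangle=\langle G,P\rangle-\langle G,P_*\rangle$. ∎

**Theorem 1** *Suppose Assumption 1 holds, $\tau>\Gamma$ and*

$$r>2^d+\kappa.$$

*Then, for $R\ge R_0$, every second-order stationary point of (1.4) satisfies*

$$\mathcal E(X)\le CNe^{-cR}. \tag{3.3}$$

*More generally, with $r'$ fixed in $(\kappa,r-2^d)$, every $X\in\mathcal L_R$ satisfies*

$$\mathcal E(X)\le C\Big(|\langle G,P\rangle|+\sum_y\lambda_y(X)+Ne^{-cR}\Big). \tag{3.4}$$

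*Proof* On an eigenvector of $A$ with eigenvalue $-a<0$, the matrix $K_\tau$ has eigenvalue $a(2\tau+a-\gamma)/(\tau+a)\le2a$. Thus $K_\tau\preceq2A_-$, and Proposition 1 applies with $k=2\kappa\gamma$. Combining it with (2.4) gives

$$2\gamma\Big(1-\frac\kappa{r'}\Big)\|\Pi^\perp X\|_F^2+2(\tau-\Gamma)\|\Delta\|_F^2\le\langle G,P\rangle+C\sum_y\lambda_y+Ce^{-cR}\big(N+\mathcal E(X)\big).$$

The left side is at least $c\,\mathcal E(X)$, so it absorbs the last error term for large $R$. This proves (3.4). At a second-order stationary point, $\langle G,P\rangle$ and all $\lambda_y$ vanish. ∎

**Remark 1** A radius of order $\log(1/\epsilon)$ makes the error per cell at most $\epsilon$. A radius of order $\log(N/\epsilon)$ makes the total error at most $\epsilon$, and so excludes even a single missing occupied state.

### 3.2 The Kim–Mauri–Galli functional

The function $\psi_0$ is in general unbounded below. As in [21], we confine attention to a compact convex set. For $0<\theta\le1$, let

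$$\mathcal M_\theta=\Big\{X:\ \|\Pi^\perp X\|_2^2\le\theta,\quad\|X\|_2^2\le1+\frac{(1-\theta)\gamma}{2\Gamma}\Big\}.$$

These are upper bounds on occupations, and they do not tighten as $N$ grows. The set contains the origin, the exact solutions, and matrices with any number of vacancies.

**Lemma 4** *Let $\tau=0$, $\gamma_-\ge\gamma$ and $X\in\mathcal M_\theta$. Then*

$$\langle G,\Delta\rangle\ge\gamma(1-\theta)\|\Pi^\perp X\|_F^2+2\gamma\|\Pi\Delta\Pi\|_F^2,\qquad\mathcal E(X)\le4\|\Pi^\perp X\|_F^2+\|\Pi\Delta\Pi\|_F^2.$$

*Proof* Put $t=\|\Pi^\perp X\|_F^2$ and $\delta=(1-\theta)\gamma/(2\Gamma)$. Since $B=A_--A_+$ and $A_+\Delta=A_+P$, identity (2.3) becomes

$$\tfrac12\langle G,\Delta\rangle=\operatorname{tr}\big(A_+(P-P^2)\big)+\operatorname{tr}(A_-\Delta^2).$$

We have $(1+\delta)P-P^2\succeq0$ and $\gamma\Pi^\perp\preceq A_+\preceq\Gamma\Pi^\perp$. Also, $\|\Pi^\perp P\Pi^\perp\|_F^2\le\theta t$. Hence

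$$\operatorname{tr}\big(A_+(P-P^2)\big)\ge\gamma\operatorname{tr}\big(\Pi^\perp(P-P^2)\big)-\delta\Gamma t\ge\tfrac12\gamma(1-\theta)t-\gamma\|\Pi P\Pi^\perp\|_F^2.$$

From $A_-\succeq\gamma\Pi$ we get

$$\operatorname{tr}(A_-\Delta^2)\ge\gamma\|\Pi\Delta\Pi\|_F^2+\gamma\|\Pi P\Pi^\perp\|_F^2.$$

Adding these proves the first claim. The second follows from $\|\Delta\|_F^2\le\|\Pi\Delta\Pi\|_F^2+2\|\Pi^\perp P\|_F^2$ and $\|X\|_2^2\le\frac32$. ∎

**Theorem 2** *Suppose Assumption 1 holds with $\gamma_-\ge\gamma$. Let $\kappa_0$ satisfy $\operatorname{tr}(\chi_y(A_--\gamma\Pi))\le\kappa_0\gamma\nu$ for all $y$. Let $\tau=0$, $0<\theta<1$ and*

$$r>2^d+\frac{\kappa_0}{1-\theta}.$$

*Then, for $R\ge R_0$, every second-order stationary point of (1.4) that lies in $\mathcal M_\theta$ satisfies (3.3).*

One can always take $\kappa_0=\kappa$. In a crystal with $\mu$ at midgap, $\kappa_0\gamma$ can be the mean depth of the occupied levels below the highest one.

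*Proof* Here $K_0=A_--\gamma\Pi$, so Proposition 1 applies with $k=\kappa_0\gamma$. Choose $r'$ strictly between $\kappa_0/(1-\theta)$ and $r-2^d$. Then (3.1) and Lemma 4 give

$$\gamma\Big(1-\theta-\frac{\kappa_0}{r'}\Big)\|\Pi^\perp X\|_F^2+2\gamma\|\Pi\Delta\Pi\|_F^2\le Ce^{-cR}\big(N+\mathcal E(X)\big). \tag{3.5}$$

By Lemma 4 the left side is at least $c\,\mathcal E(X)$, and (3.3) follows for large $R$. ∎

The argument extends to the exact penalty of a nonlinear energy. Let $\varrho=\operatorname{diag}(XX^\top)$ and

$$f(X)=\tfrac12\operatorname{tr}(X^\top H_0X)+\tfrac\alpha4\varrho^\top V\varrho,$$

where $V$ is symmetric with absolute row sums at most one. This is Problem 5 of [21] with a screened interaction.

**Corollary 1** *Let $\Pi$ be self-consistent, meaning that it is the spectral projector below $\mu$ of $H=H_0+\alpha\operatorname{Diag}(V\operatorname{diag}\Pi)$. Suppose the hypotheses of Theorem 2 hold for $H$, and let $\beta=2\mu$. There is $\alpha_0>0$, independent of $L$ and $R$, with the following property. For $|\alpha|\le\alpha_0$ and $R\ge R_0$, every second-order stationary point of $h$ on $\mathcal L_R$ that lies in $\mathcal M_\theta$ satisfies (3.3).*

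*Proof* Put $\delta=\operatorname{diag}\Delta$. Up to a constant, $2h=F(P)+\alpha F_1(P)$, where $\tau=0$ and

$$F_1(P)=\tfrac12\delta^\top V\delta+\delta^\top V\operatorname{diag}(P-P^2).$$

We have $\nabla F_1(\Pi)=0$. For symmetric $S$ with $s=\operatorname{diag}S$,

$$\nabla^2F_1(P)[S,S]=s^\top Vs+2s^\top V\operatorname{diag}(S-SP-PS)-2\delta^\top V\operatorname{diag}(S^2).$$

If $0\preceq P\preceq2I$, the three terms are bounded by $\|S\|_F^2$, $6\|S\|_F^2$ and $4\|S\|_F^2$. It follows that $\|\nabla F_1(P)\|_F\le11\|\Delta\|_F$.

Now repeat the proof with $G+\alpha\nabla F_1(P)$ in place of $G$. The bound (2.5) persists. The right side of (3.2) increases by at most $C|\alpha|\|\zeta_y\|^2$. The first bound of Lemma 4 loses at most $11|\alpha|\|\Delta\|_F^2$. So (3.5) holds with an extra term $C|\alpha|\mathcal E(X)$ on the right, which is absorbed for small $|\alpha|$. ∎

The restriction $\theta<1$ is necessary.

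**Proposition 2** *Let $d=1$ and $\tau=0$. There is a periodic gapped Hamiltonian with $\nu=1$ such that, for every $q\ge2$ and every integer $R\ge1$, problem (1.4) has a second-order stationary point in $\mathcal M_1$ with $\mathcal E(X)=2N$.*

*Proof* Place basis functions $a_y,b_y$ at $y$ and $y+\frac12$, and put at least one orbital center at each of these points. Let $A$ have eigenvalue $-7$ on each $a_y+b_y$ and eigenvalue $1$ on each $a_y-b_y$.

Set one orbital with region $[y-2R,y]$ equal to $a_y$. Set one with region $[y+\frac12,y+2R+\frac12]$ equal to $b_y$. All other orbitals are zero. Then $P=I$, $G=0$ and $\mathcal E(X)=2N$.

For $D\in\mathcal L_R$, the entry $a_y^\top\dot Pb_x$ vanishes unless $y-x\in\{1,\dots,2R\}$. Hence every $2\times2$ block of $\dot P$ has a zero entry. Write such a block as $(s_{ij})$ in the normalized eigenbasis above. The zero entry gives $|s_{22}|\le|s_{11}|+|s_{12}|+|s_{21}|$. Therefore

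$$\mathcal Q_X(D)=-\operatorname{tr}(A\dot P^2)=\sum_{\text{blocks}}\big(7s_{11}^2+3s_{12}^2+3s_{21}^2-s_{22}^2\big)\ge0.\qquad∎$$

### 3.3 Necessary redundancy

The chain example in [10], which credits a similar model to Vanderbilt, has a local minimizer at $r=1$. The next construction reaches every redundancy below $2^d$.

**Theorem 3** *Let $\nu\le q<2^d\nu$ be positive integers, and let $\tau\ge0$, $\gamma>0$ and $0<a'<a$. For all large $R$ there is a diagonal $A$ with entries in $\{-a,-a',\gamma\}$, of which $\nu$ per cell are negative, with the following properties. Problem (1.4) has a local minimizer $X$ with*

$$\|X\|_2\le1,\qquad\Pi^\perp X=0,\qquad\mathcal E(X)\ge cN,$$

*while $\mathcal E$ vanishes at another point of $\mathcal L_R$.*

*Proof* Place $\nu+1$ basis functions and $q$ centers at each lattice point. Put

$$t=(q/\nu)^{1/d}\in[1,2),\qquad b=(2-t)R/4.$$

Choose at least $cN/R^d$ lattice points $y_k$ at mutual distances above $10R$. Give one state per cell the energy $\gamma$. Give the other $\nu$ states the energy $-a'$ in cells within distance $b$ of some $y_k$, and the energy $-a$ elsewhere. Call these states *shallow* and *deep*, respectively. There are at least $cN$ shallow states. Since $q\ge\nu$, the diagonal matrix $P_*$ is attained in $\mathcal L_R$.

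*Step 1: a matching.* Join an orbital to a deep state if its region contains that state. Let $J$ be the set of orbitals whose regions contain a shallow state. We verify Hall's condition for $J$. The groups belonging to different $y_k$ have disjoint neighborhoods, so consider a single $y_k=0$.

With $b_1=b+\delta_0$, define

$$T(x)=\big(t^d|x|^d+b_1^d\big)^{1/d}\frac{x}{|x|}\qquad(x\ne0).$$

In polar coordinates one sees that $T$ is injective and multiplies volume by $t^d$. It satisfies $|T(x)|>b_1$ and $|T(x)-x|\le(t-1)|x|+b_1$.

Take a subset of this group whose centers occupy $l$ cells. It has at most $ql$ elements, and its centers lie within $R+b$ of the origin. The image of these cells under $T$ has volume $t^dl$, so it meets at least $t^dl$ cells. The image lies within $3R$ of the origin and outside the ball of radius $b_1$, so none of the cells it meets contains shallow states. Each of them is within

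$$(t-1)(R+b)+b+4\delta_0\le R$$

of one of the chosen centers, for large $R$. The subset therefore has at least $\nu t^dl=ql$ deep neighbors.

By Hall's theorem, some matching covers $J$. Another covers all deep states, because $q\ge\nu$. The Mendelsohn–Dulmage theorem [15] says that if two vertex sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both. Fix such a matching and put $s=a/(\tau+a)$. Let $x_j=\sqrt s\,e_i$ if $j$ is matched to $i$, and let $x_j=0$ otherwise. The shallow rows of $X$ vanish, so $\mathcal E(X)\ge cN$.

*Step 2: local minimality.* Let $Y\in\mathcal L_R$ be close to $X$, and now write $P=YY^\top\preceq2I$. Then

$$\psi_\tau(Y)=\sum_i\Big(2A_{ii}P_{ii}+(\tau-A_{ii})\sum_lP_{il}^2\Big).$$

A term with $A_{ii}=\gamma$ is at least $\gamma(2P-P^2)_{ii}\ge0$. For deep $i$, we have $-2aP_{ii}+(\tau+a)P_{ii}^2\ge-as$, with equality at $X$. Keeping only the cross terms between deep and shallow states gives

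$$\psi_\tau(Y)-\psi_\tau(X)\ge\sum_{i\text{ shallow}}\Big((2\tau+a+a')\sum_{l\text{ deep}}P_{il}^2-2a'P_{ii}\Big). \tag{3.6}$$

A shallow row of $Y$ is supported in $J$. The columns of $X$ indexed by $J$ are orthogonal, have norm $\sqrt s$, and are supported on deep states. Hence

$$\sum_{l\text{ deep}}P_{il}^2\ge(\sqrt s-\|Y-X\|_2)^2P_{ii}.$$

Since

$$(2\tau+a+a')s-2a'=\frac{(2\tau+a)(a-a')}{\tau+a}>0,$$

the right side of (3.6) is nonnegative near $X$. ∎

Suitable energies realize any $\kappa>0$ in Theorem 1 and any $\kappa_0>0$ in Theorem 2. The term $2^d$ therefore cannot be lowered in either. The term $\kappa$ in Theorem 1 is needed as well.

**Theorem 4** *Let $d\ge2$, let $|\cdot|$ be the maximum norm, and let $q$ be an integer with $2\le q<1+\kappa$. There are a periodic $A$ satisfying Assumption 1 with $\nu=1$ and this $\kappa$, and a number $\tau>\Gamma$, with the following property. For every integer $R\ge1$, problem (1.4) has a strict local minimizer with $\mathcal E(X)\ge cN$, while its global minimizers have $\mathcal E=0$.*

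*Proof* *Step 1: geometry.* Cell $y$ has basis functions $e_0,\dots,e_q$ at the points $y+\mathbf t_i$, where

$$\mathbf t_0=\frac{(q,q,0,\dots,0)}{q+1},\qquad\mathbf t_j=\frac{(j,q+1-j,0,\dots,0)}{q+1}\quad(1\le j\le q).$$

The orbital centers are the points $y+\mathbf t_j$ with $j\ge1$. Label by $(y,j)$ the orbital with region $y+\mathbf t_j+[0,2R]^d$. Within cell $y$, this region contains exactly $e_0$ and $e_j$.

For $D\in\mathcal L_R$, let $D_{xy}$ be the block with rows in cell $x$ and columns $(y,\cdot)$. It vanishes unless $x-y\in\{0,\dots,2R\}^d$. So for $x\ne y$, at least one of $D_{xy}$ and $D_{yx}$ is zero.

*Step 2: one cell.* Choose $1/\kappa<g<1/(q-1)$. For $\sigma,M>0$, put

$$\bar e=q^{-1/2}\sum_{j\ge1}e_j,\qquad\xi=e_0+\sigma\bar e,\qquad\zeta=\bar e-\sigma e_0,\qquad E=\sum_{j\ge1}e_je_j^\top-\bar e\bar e^\top.$$

Let $X_0$ have columns $x_j=q^{-1/2}e_0+\sigma e_j$. Then $X_0^\top X_0\succeq\sigma^2I$ and $P_0:=X_0X_0^\top=\xi\xi^\top+\sigma^2E$. Define

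$$G_0=M\zeta\zeta^\top-g\sum_{\substack{i,j\ge1\\ i\ne j}}e_ie_j^\top=M\zeta\zeta^\top+gE-g(q-1)\bar e\bar e^\top,\qquad A_0=G_0-P_0.$$

Because $\zeta^\top x_j=0$, the vector $G_0x_j$ has no component along $e_0$ or $e_j$.

On the range of $E$, the matrices $G_0$ and $A_0$ equal $g$ and $g-\sigma^2$. Consider next the complementary plane, spanned by $\xi$ and $\zeta$. As $M\to\infty$, one eigenvalue of each matrix on this plane tends to $+\infty$. The other tends to the Rayleigh quotient at $\xi$. For $G_0$ this limit is

$$-\frac{g(q-1)\sigma^2}{1+\sigma^2}>-\sigma^2,$$

and for $A_0$ it is smaller by $1+\sigma^2$.

Take $\sigma$ small and then $M$ large. Then $\lambda_{\min}(G_0)>-\sigma^2$. Moreover, $A_0$ is nonsingular with exactly one negative eigenvalue, whose modulus is less than $\kappa$ times the least positive eigenvalue.

For large $\tau$, let $A_\tau$ be the symmetric solution of

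$$A_\tau-\frac{A_\tau P_0+P_0A_\tau}{2\tau}=A_0.$$

Since $A_\tau\to A_0$, these spectral properties persist and $\|A_\tau\|_2\le\Gamma$ for a fixed $\Gamma$.

*Step 3: the whole system.* Let $A$ and $X$ be block diagonal, with blocks $A_\tau$ and $\tau^{-1/2}X_0$. Then $G$ has blocks $2G_0$, so $X$ is stationary.

Put $\vartheta=1-\Gamma/\tau$ and use $B\succeq\vartheta\tau I$ in (2.1). By Step 1, the resulting lower bound for $\mathcal Q_X(D)$ splits over the blocks of $D$. An off-diagonal block contributes at least

$$2\big(\lambda_{\min}(G_0)+\vartheta\sigma^2\big)\|D_{xy}\|_F^2.$$

A diagonal block with columns $u_je_0+v_je_j$ contributes at least

$$2M\sum_j(q^{-1/2}v_j-\sigma u_j)^2+4\vartheta\sigma^2\sum_jv_j^2.$$

Both forms are positive definite for a large $\tau$ that does not depend on $R$. Hence $X$ is a strict local minimizer.

Finally, $\Pi$ has rank one per cell, so $\|\Pi^\perp X\|_F^2\ge(q-1)\sigma^2N/\tau$. Each cell lies in the regions of the orbitals centered in it, so $P_*$ is attained. ∎

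Let $r_*$ be the smallest number that can replace $2^d+\kappa$ as the threshold for (3.3) in Theorem 1, for all values of the other parameters. We have shown that $2^d\le r_*\le2^d+\kappa$ for every norm. For cubes in $d\ge2$,

$$\max\{2^d,\kappa\}\le r_*\le2^d+\kappa.$$

## 4 Shared Localization Regions

The examples of Section 3.3 use regions that are small translates of one another. We now let many orbitals share one region, as in the domain decomposition method of [1].

Let $\Omega_1,\dots,\Omega_M$ be arbitrary sets of indices, with each index in at most $s$ of them. Replace $\mathcal L_R$ by the space $\mathcal L$ of matrices $X=[X_1,\dots,X_M]$ in which $X_b$ has $p_b$ columns, all supported in $\Omega_b$.

**Lemma 5** *Let $X$ be second-order stationary on $\mathcal L$. If $G[\Omega_b]$ has at most $p_b$ nonpositive eigenvalues, then $G[\Omega_b]\succeq0$.*

*Proof* By stationarity, the columns of $X_b$ lie in the kernel of $G[\Omega_b]$. If they are independent, they account for all $p_b$ permitted nonpositive eigenvalues. Otherwise there is a unit vector $v$, supported on the columns of $X_b$, with $Xv=0$. For $u$ supported in $\Omega_b$, formula (2.1) then gives $u^\top Gu=\mathcal Q_X(uv^\top)\ge0$. ∎

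The next theorem does not use Assumption 1.

**Theorem 5** *Let $A$ be any symmetric matrix with $\|A\|_2\le\Gamma$, and let $\tau\ge2\Gamma\sqrt s$. Suppose each $A[\Omega_b]$ has at most $p_b$ eigenvalues in $(-\infty,\,s\Gamma^3/(2\tau^2)]$. Then every second-order stationary point of $\psi_\tau$ on $\mathcal L$ satisfies $G[\Omega_b]\succeq0$ for all $b$, and is a global minimizer on $\mathcal L$.*

*Proof* For a unit vector $x$, put $t=x^\top Px$. Since $\|Px\|^2\le\|P\|_2t$,

$$\tfrac12x^\top Gx=x^\top Ax+\tau t-x^\top APx\ge x^\top Ax+\tau t-\Gamma\sqrt{\|P\|_2\,t}. \tag{4.1}$$

We first bound $\|P\|_2$, assuming $P\ne0$. The overlap condition gives $\|P\|_2\le s\max_b\|X_b\|_2^2$. Let $x$ be a leading left singular vector of a block attaining this maximum. Then $t\ge\|P\|_2/s$, and stationarity gives $x^\top Gx=0$. By (4.1),

$$0\ge-\Gamma+(\tau-\Gamma\sqrt s)t\ge-\Gamma+\tau t/2.$$

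Hence $\|P\|_2\le2s\Gamma/\tau$.

For an arbitrary unit $x$, minimizing the right side of (4.1) over $t\ge0$ now shows that

$$\tfrac12G\succeq A-\frac{\Gamma^2\|P\|_2}{4\tau}I\succeq A-\frac{s\Gamma^3}{2\tau^2}I.$$

So $G[\Omega_b]$ has at most $p_b$ nonpositive eigenvalues, and Lemma 5 applies.

The function $F$ is convex because $B\succeq0$. For any $Y\in\mathcal L$, therefore,

$$F(YY^\top)\ge F(P)+\langle G,YY^\top\rangle-\langle G,P\rangle\ge F(P).\qquad∎$$

**Remark 2** A shortage of one orbital in one region can destroy the conclusion. Take $A=\operatorname{Diag}(-2,-1)$, $\Omega_1=\{1,2\}$, $\Omega_2=\{1\}$ and $p_1=p_2=1$. Step 2 in the proof of Theorem 3 shows that $X=[\sqrt{2/(\tau+2)}\,e_1,\,0]$ is a local minimizer, and it is not global.

**Corollary 2** *Suppose Assumption 1 holds. Let $r>1$, and choose $0<\eta\le\frac12$ with $(1+3\eta)^d<r$. Let $R\ge R_0$ be an integer dividing $L$. Use the regions $y+[-\eta R,(1+\eta)R)^d$ for $y\in R\mathbb Z^d$, each with $\lceil r\nu R^d\rceil$ orbitals. Let $X$ be second-order stationary on $\mathcal L$.*

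1. *If $\tau\ge2\Gamma\sqrt{2^d\Gamma/\gamma}$, then $X$ is a global minimizer on $\mathcal L$ and satisfies (3.3).*
2. *If $\tau=0$, $\gamma_-\ge\gamma$ and $X\in\mathcal M_\theta$ with $\theta<\gamma/\Gamma$, then $X$ satisfies (3.3).*

*Proof* We can take $s=2^d$. Apply Lemma 2 to the cube of side $(1+3\eta)R$ concentric with $\Omega_b$. For large $R$, the vectors supported in $\Omega_b$ then have a subspace $Z_b$, of codimension at most $p_b$, on which $\|\Pi z\|\le Ce^{-cR}\|z\|$.

In case 1, we have $z^\top Az>\frac\gamma2\|z\|^2$ for nonzero $z\in Z_b$. Since $s\Gamma^3/(2\tau^2)\le\gamma/8$, Theorem 5 applies.

In case 2, we have $\|G\|_2\le C$, and every $\zeta$ in the range of $\Pi^\perp$ satisfies

$$\tfrac12\zeta^\top G\zeta=\zeta^\top A\zeta-\zeta^\top A\Pi^\perp P\Pi^\perp\zeta\ge(\gamma-\Gamma\theta)\|\zeta\|^2.$$

So $G$ is positive definite on $Z_b$ for large $R$, and Lemma 5 applies.

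In both cases $G[\Omega_b]\succeq0$ for all $b$. Choose $U$ in Lemma 1 with range $cR$, so small that each of its columns is supported in a single region. Then $\langle G,U^2\rangle\ge0$, and (2.5) gives $\langle G,\Delta\rangle\le Ce^{-cR}(N+\mathcal E(X))$. Now use (2.4) in case 1 and Lemma 4 in case 2. ∎

## 5 The Second-Order Method

We return to $\mathcal L_R$ under the hypotheses of Theorem 1. Inequality (3.4) involves only one scaling direction and the local curvatures, which leads to the following method.

### 5.1 Algorithm Framework

Color the cells with at most $CR^d$ colors so that cells of equal color are more than $4R$ apart. A greedy coloring achieves this.

**Algorithm 1** (Local curvature method for (1.4)). Start from any $X\in\mathcal L_R$. For $k=0,1,\dots$:

1. Put $P=XX^\top$ and $s=\max\{0,-\operatorname{tr}(AP)/\operatorname{tr}(BP^2)\}$, with $s=0$ if $X=0$. Set $X_k=\sqrt s\,X$.
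2. For all cells in parallel, find a unit $D_y\in\mathcal D_y$ minimizing $\mathcal Q_{X_k}$.
3. For all cells in parallel, find a minimizer $t_y$ of the quartic $t\mapsto\psi_\tau(X_k+tD_y)$. Record its decrease $\delta_y$.
4. Select the color with the largest sum of the $\delta_y$. Set $X=X_k+\sum t_yD_y$, summing over the cells of that color.

### 5.2 Global Convergence

**Theorem 6** *Under the hypotheses of Theorem 1, for $R\ge R_0$, every initial point and all $k\ge1$,*

$$\frac{\mathcal E(X_k)}N\le C\Big(\frac{R^d}k+e^{-cR}\Big).$$

*Proof* Put $g_k=(\psi_\tau(X_k)-F(P_*))/N$. By (2.2), $g_k$ and $\mathcal E(X_k)/N$ are comparable up to constants. Step 1 minimizes $F(sP)$ over $s\ge0$. It therefore does not increase the objective, and it makes $\langle G,P\rangle$ vanish at $X_k$. By (3.4), there is a constant $C_1$ such that

$$\epsilon_k:=\max\{0,\,g_k-C_1e^{-cR}\}\le\frac{C_1}N\sum_y\lambda_y(X_k).$$

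For any $D$,

$$\tfrac12\big(\psi_\tau(X+tD)+\psi_\tau(X-tD)\big)-\psi_\tau(X)=t^2\mathcal Q_X(D)+t^4\operatorname{tr}\big(B(DD^\top)^2\big).$$

Taking $D=D_y$ and $t^2=\lambda_y/(2\|B\|_2)$ shows that $\delta_y\ge\lambda_y^2/(4\|B\|_2)$.

On $\mathcal L_R$, the row indices in any monomial of $\psi_\tau$ lie within $2R$ of one another, provided $\ell\le2R$. No monomial therefore involves two blocks of the same color, and their decreases add exactly. The choice of color and the Cauchy–Schwarz inequality give

$$g_k-g_{k+1}\ge\frac{c}{R^dN}\sum_y\lambda_y(X_k)^2\ge\frac{\epsilon_k^2}{C_2R^d}.$$

As long as $\epsilon_{k+1}>0$, it follows that $1/\epsilon_{k+1}\ge1/\epsilon_k+1/(C_2R^d)$. Hence $\epsilon_k\le C_2R^d/k$. ∎

The proof is unchanged if other descent steps in $\mathcal L_R$, such as conjugate gradient steps, are inserted after Step 4.

### 5.3 Computational Cost

One iteration solves $N$ independent symmetric eigenproblems of order $O(R^{2d})$ and $N$ scalar cubic equations. Counting a dense eigenproblem at cubic cost, this takes $NR^{O(d)}$ operations. The only global communication consists of $O(R^d)$ scalar sums, and $X$ is never orthonormalized.

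With $R$ of order $\log(1/\epsilon)$, an error of $\epsilon$ per cell thus costs $N\epsilon^{-1}\log^{O(d)}(1/\epsilon)$ operations. We have not tested the method numerically.

## 6 Conclusion

A bounded number of orbitals per occupied state removes the inaccurate local minimizers created by localization. For regions centered throughout the system, the worst-case threshold lies between $2^d$ and $2^d+\kappa$. The redundancy $3/2$ used in [10] therefore carries no general guarantee, while the redundancy that does suffice is independent of the basis size. When regions are shared in blocks, every redundancy above one suffices.

Three questions remain. We have not found the exact threshold for intermediate $\kappa$. At fixed $R$ our estimate bounds the error per cell on average, and we do not know whether it holds in every cell. Finally, the nonlinear result covers only weak screened interactions.

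## References

1. M. Barrault, E. Cancès, W. W. Hager, C. Le Bris. Multilevel domain decomposition for electronic structure calculations. *J. Comput. Phys.* 222, 2007.
2. M. Benzi, P. Boito, N. Razouk. Decay properties of spectral projectors with applications to electronic structure. *SIAM Rev.* 55:3–64, 2013.
3. S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.* 103:427–444, 2005.
4. J. Chen, J. Lu. Analysis of the divide-and-conquer method for electronic structure calculations. *Math. Comp.* 85:2919–2938, 2016.
5. B. Gao, X. Liu, Y. Yuan. Parallelizable algorithms for optimization problems with orthogonality constraints. *SIAM J. Sci. Comput.* 41:A1949–A1983, 2019.
6. W. Gao, W. E. Orbital minimization with localization. *Discrete Contin. Dyn. Syst.* 23, 2009.
7. S. Goedecker. Linear scaling electronic structure methods. *Rev. Mod. Phys.* 71:1085, 1999.
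8. W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.* 30, 2020.
9. M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20:2327–2351, 2010.
10. J. Kim, F. Mauri, G. Galli. Total-energy global optimizations using nonorthogonal localized orbitals. *Phys. Rev. B* 52:1640, 1995.
11. H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117:37–52, 1967.
12. Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386.
13. J. Lu, K. Thicke. Orbital minimization method with $\ell^1$ regularization. *J. Comput. Phys.* 336, 2017. arXiv:1605.01036.
14. F. Mauri, G. Galli, R. Car. Orbital formulation for electronic-structure calculations with linear system-size scaling. *Phys. Rev. B* 47:9973–9976, 1993.
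15. N. S. Mendelsohn, A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10:230–241, 1958.
16. P. Ordejón, D. A. Drabold, M. P. Grumbach, R. M. Martin. Unconstrained minimization approach for electronic computations that scales linearly with system size. *Phys. Rev. B* 48:14646, 1993.
17. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
18. Y. Shi, J. Karaguesian, R. Z. Khaliullin. Robust linear-scaling optimization of compact localized orbitals in density functional theory. arXiv:2004.05901.
19. E. Tsuchida. Augmented orbital minimization method for linear scaling electronic structure calculations. arXiv:cond-mat/0608024.
20. Z. Wen, C. Yang, X. Liu, Y. Zhang. Trace-penalty minimization for large-scale eigenspace computation. *J. Sci. Comput.* 66:1175–1203, 2016.
21. N. Xiao, X. Liu, Y. Yuan. A class of smooth exact penalty function methods for optimization problems with orthogonality constraints. *Optim. Methods Softw.* 37, 2022.
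22. R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
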